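# A Fixed-Parameter Approximation Scheme for Robust Sensor Placement in Acyclic Water Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the robust models of Carr et al., in which $k$ sensors are placed to minimize the worst-case population exposed to a contaminant. We assume one acyclic flow pattern. The attack weights may range over any bounded set. The populations may be at most $C$ times an integer central estimate, which must itself remain possible. Given a $\rho$-approximate solver for the inner maximization, our randomized algorithm places at most $k$ sensors and is within a factor $(1+\eta)\rho$ of optimal. Its running time is $f(k,C,\rho,1/\eta)(2+\log_2P)^{k+1}$ times a fixed polynomial, where $P$ is the total population and $f$ is computable but very large. This gives parameterized approximation schemes for the linearly weighted model, and for minimizing maximum reachability by deleting arcs of an acyclic digraph or time-edges of a temporal graph. The main step shows that scenario generation, guided by a topological order, needs a number of scenarios that does not depend on the network. For proportional bilinear uncertainty, the central values alone yield a short list containing a near-optimal placement for every uncertainty level. Approximation becomes W[1]-hard if either acyclicity or the assumption on populations is dropped.

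## 1 Introduction

A water utility can afford few contaminant sensors, and it must place them with poor knowledge of where an attack will occur and where its customers will be. Carr et al. [2] modeled this decision as a min-max problem with interval data and constant-sum constraints. With one uncertain vector they obtained an integer program. With two they obtained a semi-infinite program whose inner maximization is bilinear and NP-hard. They could solve this inner problem on their test networks, but they left the outer search over placements open.

Their experiments use 5 to 20 sensors, while city networks have tens of thousands of junctions. Enumerating the placements of $k$ sensors on $m$ pipes takes about $m^k$ inner solves. We show that, at the cost of a factor $1+\eta$, the exponent of $m$ can be made an absolute constant. Under the assumptions of Section 2, we prove the following results.

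- **An approximation scheme.** The min-max problem can be approximated almost as well as its inner maximization, without extra sensors (Theorem 1). The algorithm is fixed-parameter tractable when the total population is polynomially bounded.
- **Few scenarios.** A number of scenarios independent of the network determines the robust optimum, up to a small fraction of the exposure without sensors (Theorem 2).
- **A permanent list.** In the unweighted model with proportional intervals, one placement is optimal at every uncertainty level [2, Theorem 1]. In the bilinear model, one short list contains a near-optimal placement for every level (Theorem 3).

Robust placement has also been studied computationally by Watson, Murray and Hart [20]. Krause et al. [15] give guarantees for submodular objectives, using logarithmically more sensors. The protected population in our model is not submodular, since two parallel pipes must both be monitored before either sensor helps.

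A special case of our problem is to delete $k$ arcs so that every vertex reaches few others. Enright and Meeks [4] asked about its tractability in acyclic digraphs, and Gaikwad, Maity and Leeja [8] proved the exact problem W[2]-hard there. The version for temporal graphs is W[1]-hard [5]. We know of no earlier approximation scheme parameterized by $k$ for either problem. For the undirected problem of minimizing connected pairs, Knop, Melissinos and Vasilakis [13] give a scheme parameterized by treewidth.

The closest techniques are the sample sets of Feige and Mahdian [7], which build on Kleinberg [12], and their directed version due to Anand, Lee, Li and Saranurak [1]. These control component sizes under one measure, with additive error. We need relative error for reachable pairs, under infinitely many measures at once. We also use the acyclic multicut algorithm of Kratsch et al. [14] and iterative compression [18]. Scenario generation is standard in robust optimization [16]. Bounding its length by a Ramsey argument is in the spirit of the progressive algorithms of Fabiański et al. [6].

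Section 2 gives the model and states the theorems. Section 3 describes reachability after a few sensors are placed. Sections 4–6 treat finite, general and proportional uncertainty. Section 7 gives the hardness results, and Section 8 discusses what remains open.

## 2 Robust Models with Anchored Uncertainty

As in the analysis of [2], the flow pattern is a directed acyclic graph $G=(V,E)$, and $m=|E|$. We are given eligible arcs $E_0\subseteq E$ and a budget $k\ge1$. A *placement* is a set $Z\subseteq E_0$ with $|Z|\le k$. Sensors at junctions can be modeled by splitting the junctions.

For any $Z\subseteq E$, let $R(Z)$ be the set of pairs $(i,j)$, $i\ne j$, such that $i$ reaches $j$ in $G-Z$. For an arc $e$, let $I_Z(e)$ be the set of vertices that reach the tail of $e$ in $G-Z$. Let $O_Z(e)$ be the set of vertices reached from its head. These sets include the tail and the head, respectively. A path either avoids a set $H$ of arcs or uses one of them, so

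$$R(M)=R(M\cup H)\ \cup\bigcup_{e\in H\setminus M}I_M(e)\times O_M(e)\qquad(M,H\subseteq E).\tag{1}$$

A *scenario* $\sigma=(\alpha,\delta)$ consists of nonnegative attack weights and populations on $V$. Write $\alpha(S)=\sum_{i\in S}\alpha_i$, and write $\sigma(D)=\sum_{(i,j)\in D}\alpha_i\delta_j$ for a set $D$ of pairs. For a nonempty bounded set $\mathcal U$ of scenarios, define

$$\operatorname{val}(Z)=\sup_{\sigma\in\mathcal U}\sigma(R(Z)),\qquad \mathrm{OPT}=\min_{\text{placements }Z}\operatorname{val}(Z).$$

Let $\hat\delta\ge0$ be a given integer vector with sum $P\ge1$, and let $C\ge1$. We call $\mathcal U$ *anchored* at $\hat\delta$ with ratio $C$ if

$$(\alpha,\delta)\in\mathcal U\quad\Longrightarrow\quad \delta\le C\hat\delta\ \text{ and }\ (\alpha,\hat\delta)\in\mathcal U .$$

This reflects the data: a census bounds populations fairly well, whereas attack weights are largely guesswork. The models of [2] with known integer populations are anchored with $C=1$. Their bilinear model is anchored whenever the upper bounds on $\delta$ are at most $C\hat\delta$, for any intervals on $\alpha$. Proportional intervals allow $C=2$.

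A *$\rho$-oracle* takes any $Z\subseteq E$ and returns a rational $\sigma\in\mathcal U$ with $\sigma(R(Z))\ge\operatorname{val}(Z)/\rho$. A call counts as one step. Let $L$ be a known bound on the encoding length of the instance and of each answer. Put $\Lambda=2+\log_2P$. Throughout, $\eta\in(0,1]$.

**Theorem 1** *Let $G$ be acyclic, let $\mathcal U$ be anchored with ratio $C$, and let a $\rho$-oracle be given. A randomized algorithm finds, with probability at least $2/3$, a placement $Z$ with*
$$\operatorname{val}(Z)\le(1+\eta)\rho\,\mathrm{OPT}.$$
*Its running time is $f(k,C,\rho,1/\eta)\,\Lambda^{k+1}L^{O(1)}$ for a computable function $f$.*

The factor $\Lambda^{k+1}$ is at most $P$ times a function of $k$. Hence the algorithm is fixed-parameter tractable when $P$ is polynomially bounded.

**Corollary 1** *Each of the following problems has a randomized $(1+\eta)$-approximation that respects the budget $k$ and needs no oracle. The running time is $f(k,1/\eta)\Lambda^{k+1}L^{O(1)}$ in (a), and $f(k,1/\eta)L^{O(1)}$ in (b) and (c).*

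*(a) The linearly weighted model of [2] on an acyclic network, with known integer populations and arbitrary intervals for the attack weights.*

*(b) Deleting $k$ arcs of an acyclic digraph to minimize the largest number of vertices reachable from one vertex.*

*(c) Deleting $k$ time-edges of a temporal graph to minimize the largest number of vertices reachable from one vertex along strictly increasing times.*

*Proof* In (a), sorting is a 1-oracle [2, Section 3]. In (b), take $\hat\delta=\mathbf 1$ and let $\alpha$ range over the unit vectors.

In (c), number the times $1,\dots,T$. Create vertices $(v,t)$ for $0\le t\le T$, and ineligible arcs from $(v,t-1)$ to $(v,t)$. Represent a time-edge $(uv,t)$ by a new eligible arc. Add ineligible arcs to its tail from $(u,t-1)$ and $(v,t-1)$, and from its head to $(u,t)$ and $(v,t)$. Give each $(v,T)$ unit population, and use one scenario for a unit attack at each $(v,0)$. □

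**Theorem 2** *There is a computable $h(k,C,1/\eta)$ with the following property. If $G$ is acyclic and $\mathcal U$ is anchored with ratio $C$, then some $\mathcal S\subseteq\mathcal U$ with $|\mathcal S|\le h(k,C,1/\eta)$ satisfies*
$$\min_{\text{placements }Z}\ \max_{\sigma\in\mathcal S}\sigma(R(Z))\ \ge\ \mathrm{OPT}-\eta\operatorname{val}(\emptyset).$$

Following [2], let $\mathcal P(\hat c,\varepsilon)$ be the set of vectors between $(1-\varepsilon)\hat c$ and $(1+\varepsilon)\hat c$ that have the same sum as $\hat c$. Let $\mathcal U_\varepsilon=\mathcal P(\hat\alpha,\varepsilon)\times\mathcal P(\hat\delta,\varepsilon)$.

**Theorem 3** *Let $G$ be acyclic, $\hat\alpha$ rational and $\hat\delta$ integer. Without an oracle, one can compute a list of at most $2^{(2k/\eta)^{O(1)}}\Lambda^{k+1}\log(m+2)$ placements in time $\exp((2^k/\eta)^{O(1)})\Lambda^{k+1}L^{O(1)}$. With probability at least $2/3$, the following holds for all $\varepsilon\in[0,1)$ simultaneously. The list contains a $(1+\eta)$-optimal placement for $\mathcal U_\varepsilon$, and sorting suffices to select a $(1+\eta)(1+2\varepsilon^2)$-optimal one.*

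## 3 Reachability with Few Sensors

A *demand* is a pair $(S,T)$ of vertex sets. An arc set $Z$ *meets* it if $G-Z$ has no path from $S$ to $T$, counting paths of length zero. We use three known results.

**Fact 1** [14, Theorem 1.1] *Given an acyclic digraph, a set of deletable arcs and $r$ demands, one can find at most $k$ deletable arcs that meet all demands, or report that this is impossible. The time is $2^{O(r^2k+r2^{O(k)})}$ times a polynomial.*

The cited theorem concerns vertex deletion and single terminals. To obtain this form, subdivide the arcs, attach a new terminal to each terminal set, and replace every undeletable nonterminal by $k+1$ twins. Self-reduction produces a solution.

An arc set meeting $(\{v\},Y)$ is a *$(v,Y)$-cut*. It is *important* if it is inclusion-minimal and no $(v,Y)$-cut of at most its size leaves a proper superset of vertices reachable from $v$.

**Fact 2** [3, Chapter 8] *A digraph has at most $4^k$ important $(v,Y)$-cuts of size at most $k$. They can be listed in time $4^k$ times a polynomial.*

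**Fact 3** [19, 11, 10] *Let $\mathcal F$ be a finite set system of VC dimension at most $d$, where $d\ge1$. It has at most $(s+1)^d$ traces on any $s$ points. For any probability measure and $\gamma\in(0,1)$:*

*(i) a sample of $(2d/\gamma)^{O(1)}$ independent points hits all members of measure above $\gamma$, with probability at least $1/2$;*

*(ii) $\mathcal F$ splits into $(2/\gamma)^{O(d)}$ classes, within which all symmetric differences have measure at most $\gamma$.*

Our first lemma encloses an unknown reachable set in a slightly larger one. Its witness of size $2k$ is the arc version of an argument in [1]. The leave-one-out count is the sampling lemma of geometric optimization [9].

**Lemma 1** *Fix a vertex $v$, vertex weights $\mu\ge0$, a bound $b\ge0$ and $\gamma\in(0,1)$. In time $2^{O(k)}$ times a polynomial, one can draw a set $U\subseteq V$ with the following property. If $A$ is the set reachable from $v$ after deleting at most $k$ arcs, and $\mu(A)\le b$, then*
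$$\Pr[\,A\subseteq U\text{ and }\mu(U\setminus A)\le\gamma b\,]\ \ge\ \exp(-7k/\gamma).$$

When this event occurs, we call $U$ a *container* for $A$. By reversing arcs, the lemma also applies to the set of vertices that reach $v$.

*Proof* If $b=0$, return the vertices of weight zero. Otherwise put $\theta=4k/(\gamma b)$. Form $Y$ by including each vertex $x$ independently with probability $p_x=\theta\mu_x/(1+\theta\mu_x)$. Choose uniformly an important $(v,Y)$-cut of size at most $k$, and return the set that it leaves reachable from $v$. If there is no such cut, return $V$.

We have $Y\cap A=\emptyset$ with probability at least $\exp(-\theta b)$. Condition on this event. Let $d(W)$ count the arcs leaving $W$, and let
$$\lambda=\min\{d(W):A\subseteq W\subseteq V\setminus Y\}\le d(A)\le k.$$
By submodularity, the minimizers are closed under union. The part of a minimizer that is reachable from $v$ inside it is again a minimizer. Hence there is a largest minimizer $U(Y)$ among those that equal their reachable part.

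Suppose a $(v,Y)$-cut leaves a reachable set $W\supseteq A$. Then it has at least $\lambda$ arcs, and equality forces $W\subseteq U(Y)$. So the arcs leaving $U(Y)$ form an important cut.

We claim that at most $2k$ vertices $y\in Y$ satisfy $U(Y\setminus\{y\})\ne U(Y)$. Take $\lambda$ arc-disjoint paths from $A$ to $Y$, and let $Y_0$ be the set of their ends. Any $W$ with $A\subseteq W\subseteq V\setminus Y_0$ has $d(W)\ge\lambda$. Equality holds exactly when $W$ is closed in the residual graph of this flow.

Let $w$ be the head of an arc leaving $U(Y)$. By maximality of $U(Y)$, the residual closure of $U(Y)\cup\{w\}$ contains some $y_w\in Y$. Now suppose $Y'\subseteq Y$ contains $Y_0$ and all the $y_w$, which are at most $2k$ vertices in total. The minimum for $Y'$ is still $\lambda$. Thus $U(Y')$ contains $U(Y)$ and is closed in the residual graph. If it were larger than $U(Y)$, it would contain some $w$, and therefore $y_w\in Y'$. This is impossible, and the claim follows.

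For $x\notin A$, independence gives
$$\Pr[x\in Y,\ x\in U(Y\setminus\{x\})]=\frac{p_x}{1-p_x}\Pr[x\in U(Y)]=\theta\mu_x\Pr[x\in U(Y)].$$
By the claim, the left sides sum to at most $2k$. Hence $\mathbb E\,\mu(U(Y)\setminus A)\le\gamma b/2$, and $U(Y)$ is a container with probability at least $1/2$. The overall probability is at least $\exp(-4k/\gamma)\cdot\frac12\cdot4^{-k}\ge\exp(-7k/\gamma)$. □

Part (a) below is a form of Marx's anti-isolation lemma (see [17]). The single-source bound used for (b) follows from [1]. Both have short proofs from Lemma 1.

**Lemma 2** *(a) Let $Z_1,\dots,Z_\ell$ be sets of at most $k$ arcs, let $S\subseteq V$, and let $w_1,\dots,w_\ell\in V$. Suppose $w_a$ is reachable from $S$ in $G-Z_c$ exactly when $a=c$. Then $\ell\le\exp(14k)$.*

*(b) The family $\{R(Z):|Z|\le k\}$ has VC dimension $O(k^3)$.*

*Proof* (a) Add a source $v$ with arcs to $S$. Apply Lemma 1 with unit weights on the $w_a$, with $b=1$ and with $\gamma=1/2$. A container for the $a$th reachable set contains $w_a$ and no other $w_c$. This gives $\ell$ disjoint events, each of probability at least $\exp(-14k)$.

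(b) First suppose that the reachable sets from one vertex shatter $s$ vertices. Apply Lemma 1 with unit weights on these vertices, $b=s$ and $\gamma=1/4$. One container serves at most $\sum_{i\le s/4}\binom si\le2^{0.82s}$ traces. Thus $2^s\exp(-28k)\le2^{0.82s}$, and $s=O(k)$.

Now let $D$ be a shattered set of pairs. Some $H$ with $|H|\le k$ has $R(H)\cap D=\emptyset$. By (1), $R(Z)\cap D$ is determined by $Z\cap H$ and by the traces of $I_Z(e)$ and $O_Z(e)$, $e\in H$, on the endpoints of $D$. Fact 3 gives $2^{|D|}\le2^k(2|D|+1)^{O(k^2)}$, so $|D|=O(k^3)$. □

## 4 Finite Uncertainty

In this section we optimize against finitely many scenarios from $\mathcal U$. Until Section 5.3, we assume that we are given a target $\tau>0$, a number $K\ge1$ and a set $B\subseteq E$ with
$$|B|\le k+1,\qquad \operatorname{val}(B)\le K\tau .$$
The set $B$ need not be a placement. Put
$$\xi=\frac{\eta}{2k+1},\qquad \gamma=\frac{\xi}{7kCK},\qquad \pi=\exp(-7k/\gamma).$$

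Pairs in $R(B)$ have total weight at most $K\tau$, so additive sampling is accurate enough for them. Every other exposed pair is connected through an arc of $B$. We control those pairs with containers.

A *frame* consists of a placement $F_0\subseteq B$ and a set $U_e\subseteq V$ for each $e\in B_1:=B\setminus F_0$. A placement $Z$ is *admissible* if $Z\cap B=F_0$ and $O_Z(e)\subseteq U_e$ for all $e\in B_1$. For admissible $Z$, define

$$Q(Z)=R(Z\cup B)\ \cup\bigcup_{e\in B_1}I_Z(e)\times U_e .\tag{2}$$

By (1), $R(Z)\subseteq Q(Z)$.

**Lemma 3** *One can draw a frame such that each placement $Z$ with $\operatorname{val}(Z)\le\tau$ has the following property with probability at least $(\pi/(2\Lambda))^{k+1}$: it is admissible, and $\sigma(Q(Z)\setminus R(Z))\le\xi\tau$ for all $\sigma\in\mathcal U$.*

*Proof* Choose $F_0$ uniformly. For each $e\in B_1$, choose $b$ uniformly from $\{1,2,4,\dots,2^{\lceil\log_2P\rceil}\}$, and draw $U_e$ by Lemma 1 at the head of $e$ with weights $\hat\delta$.

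With the stated probability, $F_0=Z\cap B$, each $b$ is the least choice with $b\ge\hat\delta(O_Z(e))$, and each $U_e$ is a container for $O_Z(e)$. Then
$$\hat\delta(U_e\setminus O_Z(e))\le2\gamma\,\hat\delta(O_Z(e)).$$
This also holds when $\hat\delta(O_Z(e))=0$, because the left side is then an integer that is at most $\gamma<1$.

For $(\alpha,\delta)\in\mathcal U$, anchoring and (1) give $\alpha(I_Z(e))\hat\delta(O_Z(e))\le\tau$. So each $e$ contributes at most $2C\gamma\tau$ to $\sigma(Q(Z)\setminus R(Z))$. Finally, $2(k+1)C\gamma\le\xi$. □

Fix a frame. Let $\sigma=(\alpha,\delta)\in\mathcal U$ and $e\in B_1$. If $Z$ is admissible and $\sigma(Q(Z))\le2\tau$, then $\alpha(I_Z(e))\delta(U_e)\le2\tau$. Apply Lemma 1 at the tail of $e$, with weights $\alpha$ and $b=2\tau/\delta(U_e)$. With probability at least $\pi$, it gives a set $J_{\sigma,e}$ such that

$$I_Z(e)\subseteq J_{\sigma,e},\qquad \sigma\big((J_{\sigma,e}\setminus I_Z(e))\times U_e\big)\le2\gamma\tau .\tag{3}$$

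If $\delta(U_e)=0$, we take $J_{\sigma,e}=V$.

**Lemma 4** *Given $\sigma\in\mathcal U$, one can draw $(k/\gamma)^{O(1)}$ demands such that each admissible $Z$ with $\sigma(Q(Z))\le2\tau$ has the following property with probability at least $2^{-(k/\gamma)^{O(1)}}$: it meets the demands, and every admissible $M$ that meets them satisfies*
$$\sigma(Q(M)\setminus Q(Z))\le\xi\tau .$$

*Proof* For each $e\in B_1$, draw $J_{\sigma,e}$ and create the demand $(V\setminus J_{\sigma,e},\{\operatorname{tail}e\})$. If $\sigma(R(B))>0$, also sample $(k/\gamma)^{O(1)}$ pairs from $R(B)$ in proportion to $\sigma$. Make a uniformly random subset of the sampled pairs into demands.

By Lemma 2(b) and Fact 3(i), the following three events hold together with the stated probability.

- Condition (3) holds for every $e\in B_1$.
- For all placements $M$, the sample hits $R(B)\cap R(M)\setminus R(Z)$ whenever this set has weight above $\gamma K\tau$.
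- The chosen subset consists of the sampled pairs outside $R(Z)$.

Then $Z$ meets the demands. If an admissible $M$ meets them, then $I_M(e)\subseteq J_{\sigma,e}$ for all $e\in B_1$, and $R(M)\setminus R(Z)$ contains no sampled pair. By (2),
$$\sigma(Q(M)\setminus Q(Z))\le\gamma K\tau+2(k+1)\gamma\tau\le\xi\tau.\qquad\square$$

For a finite nonempty $\mathcal S\subseteq\mathcal U$, write $w_{\mathcal S}(Z)=\max_{\sigma\in\mathcal S}\sigma(Q(Z))$.

**Lemma 5** *Let $t\le2\tau$, let $F$ be a placement with $F\cap B=F_0$, and let $E'\subseteq E_0\setminus B$. A randomized procedure either fails or returns an admissible $M$ with*
$$F\subseteq M\subseteq F\cup E',\qquad w_{\mathcal S}(M)\le t+\xi\tau.$$
*If some admissible $Z$ with $F\subseteq Z\subseteq F\cup E'$ has $w_{\mathcal S}(Z)\le t$, it fails with probability at most $\beta$, for any prescribed $\beta\le1/2$. Its time is a computable function of $k,1/\gamma,|\mathcal S|$, times $\log(1/\beta)$, times a polynomial.*

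*Proof* In one *trial*, draw the demands of Lemma 4 independently for each $\sigma\in\mathcal S$. Add the demands $(\{\operatorname{head}e\},V\setminus U_e)$ for $e\in B_1$. Apply Fact 1 to $G-F$, with deletable arcs $E'\setminus F$ and budget $k-|F|$. Add $F$ to the solution and check the required inequality.

If $Z$ exists, a trial succeeds with probability at least $2^{-|\mathcal S|(k/\gamma)^{O(1)}}$. Independent repetition proves the lemma. □

## 5 Anchored Uncertainty

The cost of Lemma 5 is at least exponential in $|\mathcal S|$. We therefore bound the number of generated scenarios independently of the network. The idea is that a long sequence of candidate placements contains two that can be spliced together at little cost.

### 5.1 Exchanging Sensors

Order the arcs by the topological position of their tails, breaking ties arbitrarily. The arcs of every path then appear in increasing order. Let $\operatorname{last}(X)$ be the largest arc of $X$. Solutions that are extreme in a topological order also play a role in [14].

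**Lemma 6** *For all $k$ and $r$ there is a computable $N$ with the following property. Let $X_1,\dots,X_N$ be nonempty sets of at most $k$ arcs in an acyclic digraph, with $\operatorname{last}(X_1)>\dots>\operatorname{last}(X_N)$. Let $T_1,\dots,T_r$ be vertex sets. Then there are $p<N$ and $X\subseteq\bigcup_qX_q$ such that*

*(i) $|X|=|X_p|$ and $\operatorname{last}(X_p)\in X$;*

*(ii) for every $i$ and every vertex set $S$, if all of $X_{p+1},\dots,X_N$ meet $(S,T_i)$, then so does $X$.*

*Proof* It suffices to prove the conclusion for a subsequence. We pass to subsequences a bounded number of times, renumbering each time. First make all the sets have the same size $j$.

*Separating early and late arcs.* For $1\le c\le j$, let $Y_p$ be the last $c$ arcs of $X_p$, and let $H_p=X_p\setminus Y_p$. Call the sequence *$c$-stacked* if all of $Y_q$ precedes all of $Y_p$ whenever $p<q$. It is 1-stacked by hypothesis.

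Suppose it is $c$-stacked and $c<j$. Color a pair $p<q$ red if $\operatorname{last}(H_p)>\operatorname{last}(X_q)$, and blue otherwise. By Ramsey's theorem, there is a long subsequence of one color. A red subsequence is $(c+1)$-stacked, and we continue with $c+1$. In a blue subsequence with final index $q$, we have
$$\operatorname{last}(H_p)\le\operatorname{last}(X_q)<\min Y_{p'}\qquad\text{for all }p,p'<q.$$
In this case we discard $q$ and stop. If we reach $c=j$, all $H_p$ are empty. Either way, we obtain a stacked sequence in which every $H_p$ precedes all of $Y:=\bigcup_qY_q$.

*Making reachability uniform.* Color each pair $p<q$ by the set of all $(\ell,i)$ such that the head of the $\ell$th arc of $Y_q$ reaches $T_i$ in $G-Y_p$. There are at most $2^{kr}$ colors. Pass to a subsequence of one color and of length greater than $r\exp(14k)+1$. It has the following property.

> $(*)$ Let $q\ge2$ and $y\in Y_q$. If the head of $y$ reaches $T_i$ in $G-Y_1$, then it reaches $T_i$ in $G-X_a$ for every $a\ne q$.

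For $a>q$, this holds because all of $X_a$ precedes $y$. For $a<q$, the coloring gives a path avoiding $Y_a$, and all of $H_a$ precedes $y$.

*Splicing.* Let $S_i$ be the set of vertices that do not reach $T_i$ in any $G-X_a$ with $a\ge2$. Call $q\ge2$ *bad for $i$* if some path from $S_i$ to $T_i$ avoids $H_q\cup Y_1$.

Such a path must use $Y_q$. Let $y$ be its first arc in $Y$. Then $y\notin Y_1$, and $(*)$ applies to $y$. If $y\notin Y_q$, the part of the path up to and including $y$ avoids $X_q$. By $(*)$, it extends to $T_i$ while avoiding $X_q$, contrary to the definition of $S_i$. Hence $y\in Y_q$.

Let $v_q$ be the tail of $y$. It is reachable from $S_i$ in $G-Y-H_q$. It is not reachable from $S_i$ in $G-Y-H_a$ for any $a\notin\{1,q\}$. Otherwise we could continue through $y$ and, by $(*)$, reach $T_i$ while avoiding $X_a$.

Lemma 2(a), applied in $G-Y$, now shows that at most $\exp(14k)$ indices are bad for $i$. So some $q\ge2$ is bad for no $i$. Take $p=1$ and $X=H_q\cup Y_1$. □

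Lemma 6 allows arbitrary source sets but only boundedly many target sets. Anchoring lets all scenarios share their target sets, as the next proof shows.

**Lemma 7** *For every $h$ there is a number $N(h)$, computable from $h$, $k$ and $1/\gamma$, with the following property. Let $F\supseteq F_0$, and let $Z_p=F\cup X_p$, $1\le p\le N(h)$, be admissible placements. Suppose the $X_p$ are nonempty, disjoint from $F$ and from each other, and have decreasing last arcs. Let $t\le2\tau$, and let $\mathcal S_p\subseteq\mathcal U$ be nonempty sets of at most $h$ scenarios with*
$$w_{\mathcal S_p}(Z_q)\le t\qquad\text{for all }p<q.$$
*Then, for some $p$, an admissible placement $M\supseteq F\cup\{\operatorname{last}(X_p)\}$ has $w_{\mathcal S_p}(M)\le t+\xi\tau$.*

*Proof* We use the following thinning procedure twice. Keep the first index $p$, retain a fixed positive fraction of the later indices according to a rule depending on $p$, and repeat on the retained indices. A sufficiently long sequence leaves as many kept indices as we wish. All the fractions below depend only on $h$, $k$ and $\gamma$.

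*Step 1: a reference placement.* For each $\sigma\in\mathcal S_p$, apply Lemma 2(b) and Fact 3(ii) to the restriction of $\sigma$ to $R(B)$. Thin the sequence so that all indices after $p$ lie in one class for each such $\sigma$. Remove the final member and call it $Z^\circ=F\cup X^\circ$. For the remaining $p<q$ and all $\sigma\in\mathcal S_p$,

$$\sigma\big(R(B)\cap R(Z^\circ)\setminus R(Z_q)\big)\le\gamma K\tau .\tag{4}$$

Each $z\in X^\circ$ lies outside $B$ and outside every remaining $Z_q$.

*Step 2: downstream containers.* For each $z\in X^\circ$, apply Lemma 1 at the head of $z$. Use the weights $\hat\delta$ restricted to $O_B(z)$, and $b=\hat\delta(O_B(z))$. By averaging, there are sets $U_z$ such that at least a fraction $\pi^k$ of the indices $q$ satisfy

$$O_{Z_q}(z)\subseteq U_z,\qquad \hat\delta\big(U_z\cap O_B(z)\setminus O_{Z_q}(z)\big)\le\gamma\,\hat\delta(O_B(z))\tag{5}$$

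for all $z\in X^\circ$. Retain these indices. The sets $U_z$ do not depend on a scenario.

*Step 3: upstream containers.* Fix $p$ and any set of later indices. The same averaging gives sets $J_{\sigma,z}$, for $\sigma=(\alpha,\delta)\in\mathcal S_p$ and $z\in B_1\cup X^\circ$, that serve at least a fraction $\pi^{h(2k+1)}$ of those indices $q$ in the following sense. For $z\in B_1$, condition (3) holds with $Z=Z_q$. For $z\in X^\circ$,

$$I_{Z_q}(z)\subseteq J_{\sigma,z},\qquad \alpha\big(J_{\sigma,z}\cap I_B(z)\setminus I_{Z_q}(z)\big)\le\gamma\,\alpha(I_B(z)).\tag{6}$$

Thin the sequence so that this holds for all remaining $p<q$. The sets $J_{\sigma,z}$ may depend on $p$.

*Step 4: the exchange.* Apply Lemma 6 in $G-F$ to the remaining sets $X_q$. As targets use $V\setminus U_z$ and $\{\operatorname{tail}z\}$ for $z\in B_1\cup X^\circ$. There are at most $4k+2$ targets. We obtain $p$ and $X$, and put $M=F\cup X$.

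Then $M$ is a placement that contains $\operatorname{last}(X_p)$, and $M\cap B=F_0$. The inclusions above are demands with these targets, so Lemma 6(ii) gives
$$O_M(z)\subseteq U_z,\qquad I_M(z)\subseteq J_{\sigma,z}\qquad(z\in B_1\cup X^\circ,\ \sigma\in\mathcal S_p).$$
In particular, $M$ is admissible.

*Step 5: the cost.* Fix $\sigma=(\alpha,\delta)\in\mathcal S_p$ and a remaining $q>p$, and write $Z=Z_q$. By (2), every pair in $Q(M)\setminus Q(Z)$ falls under one of three cases.

Case 1. The pair lies in $I_M(e)\times U_e$ for some $e\in B_1$. By (3), these pairs have total weight at most $2(k+1)\gamma\tau$.

Case 2. The pair is joined by a path avoiding $M\cup B\cup X^\circ$. Since $F\subseteq M$, the pair lies in $R(B)\cap R(Z^\circ)$. By (4), these pairs have total weight at most $\gamma K\tau$.

Case 3. The pair is joined by a path that avoids $M\cup B$ and uses some $z\in X^\circ$. It then lies in
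$$(J_{\sigma,z}\cap I_B(z))\times(U_z\cap O_B(z)).$$
It does not lie in $I_Z(z)\times O_Z(z)$, because $z\notin Z$ puts that rectangle inside $R(Z)$. By (5), (6) and $\delta\le C\hat\delta$, the weight of such pairs for one $z$ is at most
$$2C\gamma\,\alpha(I_B(z))\,\hat\delta(O_B(z))\le2C\gamma K\tau .$$
The last inequality uses $I_B(z)\times O_B(z)\subseteq R(B)$ and $(\alpha,\hat\delta)\in\mathcal U$.

The three cases total at most $(2k+2+K+2kCK)\gamma\tau\le7kCK\gamma\tau=\xi\tau$. Since $\sigma(Q(Z))\le t$, the lemma follows. □

### 5.2 Scenario Generation

For $0\le j\le k$, put $t_j=(1+\eta-2j\xi)\tau$. These thresholds decrease from $t_0=(1+\eta)\tau$ to $t_k=(1+\xi)\tau$. The procedure in Figure 1 takes a placement $F$ with $F\cap B=F_0$. It either finds a good placement or collects scenarios that rule out every admissible extension of $F$.

> **Search$(F)$**, where $j=k-|F|$
>
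> 1. **Test.** Call the oracle on $F$, obtaining $\sigma$. If $\sigma(R(F))\le t_0$, *accept* $F$ and stop the entire search. Otherwise set $\mathcal S=\{\sigma\}$. If $j=0$, return $\mathcal S$.
> 2. **Sweep.** For each $z\in E_0\setminus(B\cup F)$, in decreasing order:
>    - Call Lemma 5 with $\mathcal S$, threshold $t_j$, forced set $F\cup\{z\}$, and $E'=\{e\in E_0\setminus B:e<z\}$.
>    - If it returns $F\cup X$, with $X\cap F=\emptyset$, add to $\mathcal S$ the sets returned by Search$(F\cup\{x\})$ for all $x\in X$.
> 3. Return $\mathcal S$.

**Fig. 1** Scenario generation in reverse topological order.

Say that a call to Lemma 5 *errs* if it fails although the placement $Z$ in that lemma exists. Define $h_0=1$ and $h_j=1+kh_{j-1}N(kh_{j-1})$.

**Lemma 8** *Suppose no call errs. If $j\ge1$, the sweep of Search$(F)$ obtains a placement at most $N(kh_{j-1})$ times. If Search$(F)$ returns $\mathcal S$, then $|\mathcal S|\le h_j$, and $w_{\mathcal S}(Z)>t_j$ for every admissible $Z\supseteq F$.*

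*Proof* We use induction on $j$. If $F$ itself is admissible and is not accepted, Step 1 gives $w_{\mathcal S}(F)>t_0\ge t_j$. This settles $j=0$.

Let $Z\supsetneq F$ be admissible, and let $z=\operatorname{last}(Z\setminus F)$. If the call at $z$ failed, then $w_{\mathcal S}(Z)>t_j$ already held at that time. Otherwise $\mathcal S$ received the output of Search$(F\cup\{z\})$, and induction gives $w_{\mathcal S}(Z)>t_{j-1}>t_j$.

It remains to count. Suppose the sweep completes $N(kh_{j-1})$ rounds in which it obtains placements $Z_p=F\cup X_p$. Let $\mathcal S_p$ be the union of the sets returned in round $p$, so $|\mathcal S_p|\le kh_{j-1}$. The last arcs of the $X_p$ decrease. For $p<q$, Lemma 5 gives
$$w_{\mathcal S_p}(Z_q)\le t_j+\xi\tau<t_{j-1}.$$
By induction,

$$w_{\mathcal S_p}(M)>t_{j-1}\quad\text{for every admissible }M\supseteq F\text{ that intersects }X_p.\tag{7}$$

Hence the $X_p$ are pairwise disjoint. Lemma 7 now gives an index $p$ and an admissible $M\supseteq F\cup\{\operatorname{last}(X_p)\}$ with
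$$w_{\mathcal S_p}(M)\le t_j+2\xi\tau=t_{j-1}.$$
This contradicts (7). So fewer than $N(kh_{j-1})$ such rounds are completed, and both bounds follow. □

Thus, if no call errs, the number of recursive calls is bounded by a function of $k$ and $1/\gamma$. Each of them makes at most $m$ calls to Lemma 5. We abort any run that exceeds these bounds, and we choose $\beta$ so that no call errs with probability at least $1/2$.

*Proof of Theorem 2* We may assume $\eta\le1/2$ and $\mathrm{OPT}>\eta\operatorname{val}(\emptyset)$. Take $B=\emptyset$, $\tau=(1-\eta)\mathrm{OPT}$ and $K=2/\eta$. Every placement is admissible, and $Q(Z)=R(Z)$.

Since $t_0<\mathrm{OPT}$, each query in Step 1 can be answered by a scenario of value above $t_0$. Lemma 8 uses no other property of the answers. A run of Search$(\emptyset)$ in which no call errs therefore returns at most $h_k$ scenarios. Against them, every placement has value above $t_k>\tau\ge\mathrm{OPT}-\eta\operatorname{val}(\emptyset)$. □

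### 5.3 Finding the Starting Set

*Proof of Theorem 1* First suppose that $B$ is given and that some placement $Z$ has $\operatorname{val}(Z)\le\tau$. Draw a frame and run Search$(F_0)$.

If the event of Lemma 3 occurs, then $Z$ is admissible and $\sigma(Q(Z))\le(1+\xi)\tau=t_k$ for every $\sigma\in\mathcal U$. By Lemma 8, the search cannot return a set of scenarios unless a call errs. So it accepts a placement with probability at least $1/2$. Every accepted placement has value at most $\rho(1+\eta)\tau$. With $O((2\Lambda/\pi)^{k+1}\log(m+2))$ independent frames, the failure probability is at most $1/(3m)$.

We obtain $B$ by iterative compression. List the arcs as $e_1,\dots,e_m$, and let $G_i=(V,\{e_1,\dots,e_i\})$. The oracle also serves $G_i$, if we add the missing arcs to each query. The optimum of $G_i$ is at most $\mathrm{OPT}$.

Start with $Z_0=\emptyset$, which has value zero in $G_0$. Suppose $Z_{i-1}$ has value at most $\rho(1+\eta)\tau$ in $G_{i-1}$. Then $B=Z_{i-1}\cup\{e_i\}$ has the same value in $G_i$. Apply the procedure above with $K=\lceil2\rho\rceil$ to obtain $Z_i$. If $\tau\ge\mathrm{OPT}$, all $m$ stages succeed with probability at least $2/3$.

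It remains to choose $\tau$. Every positive value $\sigma(R(Z))$ from an oracle answer is at least $2^{-2L}$, and $\mathrm{OPT}\le\rho|V|^22^{2L}$. Start with $\tau=2^{-2L}/3$. Multiply $\tau$ by $1+\eta$ until all stages succeed or $\tau$ exceeds twice this upper bound.

If $\mathrm{OPT}=0$, the first target succeeds with probability at least $2/3$. The accepted placement then has oracle value below $2^{-2L}$, so its value is zero. Otherwise $\mathrm{OPT}\ge2^{-2L}$, and with probability at least $2/3$ we stop at some $\tau\le(1+\eta)\mathrm{OPT}$. The result has value at most $\rho(1+\eta)^2\mathrm{OPT}$. Running the algorithm with $\eta/3$ proves the theorem. □

## 6 Proportional Uncertainty

When both vectors stay close to their central values, scenario generation is unnecessary.

*Proof of Theorem 3* Let $\hat\sigma=(\hat\alpha,\hat\delta)$, and let $\operatorname{val}_\varepsilon$ and $\mathrm{OPT}_\varepsilon$ refer to $\mathcal U_\varepsilon$. We have $\hat\sigma\in\mathcal U_\varepsilon$, and $\sigma(D)\le4\hat\sigma(D)$ for every $\sigma\in\mathcal U_\varepsilon$ and every $D$. Hence $\mathrm{OPT}_0\le\mathrm{OPT}_\varepsilon\le4\,\mathrm{OPT}_0$.

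Run the algorithm of Section 5.3 for $\mathcal U=\{\hat\sigma\}$. Replace Search$(F_0)$ by one call to Lemma 5 with $\mathcal S=\{\hat\sigma\}$, $F=F_0$, $E'=E_0\setminus B$ and $t=(1+\xi)\tau$. This is valid because $t+\xi\tau\le t_0$. Keeping the best of a few runs gives, with probability at least $5/6$, a placement $B$ with $\hat\sigma(R(B))\le2\,\mathrm{OPT}_0$. If this value is zero, the list $\{B\}$ suffices.

Otherwise put $\tau=4\hat\sigma(R(B))\le8\,\mathrm{OPT}_0$. Every optimal placement $Z$, for every $\varepsilon$, satisfies $\hat\sigma(R(Z))\le\tau$. Use Section 4 with $\mathcal U=\{\hat\sigma\}$, $C=K=1$ and accuracy $\eta/32$. Draw a frame, perform one trial of Lemma 5 with $F=F_0$ and $E'=E_0\setminus B$, and list the placement found, if any.

Fix a placement $Z$ with $\hat\sigma(R(Z))\le\tau$. By Lemmas 3 and 4, with probability at least $2^{-(2k/\eta)^{O(1)}}\Lambda^{-k-1}$ we list a placement $M$ with
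$$\hat\sigma(R(M)\setminus R(Z))\le2\xi\tau\le\eta\tau/32 .$$
Then $\operatorname{val}_\varepsilon(M)\le\operatorname{val}_\varepsilon(Z)+\eta\,\mathrm{OPT}_0$ for every $\varepsilon$. There are at most $(m+1)^k$ placements $Z$. With as many independent repetitions as the stated list size, this happens for all of them with probability at least $5/6$. Each use of Fact 1 has $(2k/\eta)^{O(1)}$ demands, which gives the running time.

To select from the list, fix a member $M$ and put $W=\hat\sigma(R(M))$. Write $\alpha_i=\hat\alpha_i(1+\varepsilon u_i)$ and $\delta_j=\hat\delta_j(1+\varepsilon v_j)$, where $|u_i|,|v_j|\le1$. The exposure is
$$W+\varepsilon\,\ell(u,v)+\varepsilon^2q(u,v),$$
where $\ell$ is linear and $|q|\le W$. Two sorts give the maximum $\ell^*$ of $\ell$ under the constant-sum constraints. Put $g(M)=\max\{W,\ W+\varepsilon\ell^*-\varepsilon^2W\}$. Then
$$g(M)\le\operatorname{val}_\varepsilon(M)\le g(M)+2\varepsilon^2W\le(1+2\varepsilon^2)\,g(M).$$
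Select the member that minimizes $g$. □

## 7 Complexity

Some loss in the objective is to be expected, because the exact problem in Corollary 1(b) is W[2]-hard [8, Theorem 11]. We now show that neither structural assumption can simply be removed.

**Theorem 4** *The following tasks are W[1]-hard with parameter $k$.*

*(a) Approximating $\mathrm{OPT}$ within any fixed factor when $G$ may have cycles, even for one scenario with 0-1 weights.*

*(b) Approximating $\mathrm{OPT}$ within $7/6$ when $\mathcal U$ need not be anchored. This holds even if $G$ is a union of disjoint paths and $\mathcal U=\mathcal A\times\mathcal D$ for explicitly listed sets of constant-sum vectors.*

*Proof* (a) Directed multicut with four pairs $(s_i,t_i)$ and budget $p$ is W[1]-hard with parameter $p$, for arc deletion as well as vertex deletion [17, Theorem 1.1]. Take one copy of an instance for each $x\in[q]^4$, with all its arcs eligible. Put $k=pq^4$.

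For $i\in[4]$ and $y\in[q]^3$, add a vertex $a_{i,y}$ of unit attack weight. Give it an arc to $s_i$ in every copy $x$ whose coordinates other than $i$ form $y$. For $c\in[q]$, add a vertex $b_{i,c}$ of unit population. Give it an arc from $t_i$ in every copy with $x_i=c$. The new arcs are ineligible, and all other weights are zero.

For each $j\ne i$, the vertex $a_{i,y}$ reaches at most one vertex $b_{j,c}$. It reaches $b_{i,c}$ exactly when pair $i$ is connected in the single copy specified by $y$ and $c$.

If the multicut instance is feasible, solving every copy gives exposure at most $12q^3$. Otherwise, separating all four pairs in a copy takes at least $p+1$ sensors. At least $q^4/(p+1)$ copies then retain a connected pair, and these give distinct exposed pairs. Choosing $q$ to be a large constant times $p+1$ gives any fixed gap.

(b) We reduce from finding a clique of size $\ell$ in a graph on $[n]$. Take $k=2\ell$ paths, each of the form $s,0,1,\dots,n,t$. The arc from $c-1$ to $c$ is eligible and is called position $c$. The two end arcs are ineligible. In every scenario, each $s$ has attack weight 40 and each $t$ has population 40.

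A path without a sensor costs at least 1600. So consider placements with one sensor on each path, at positions $z_i,\bar z_i$ for $i\in[\ell]$. On a path with sensor position $z$, a unit of attack weight at vertex $a$ reaches $t$ exactly when $z\le a$. A unit of population at $a$ is reached from $s$ exactly when $z>a$. Thus each unit tests one inequality.

Each vector in $\mathcal A$ has four additional units, and each vector in $\mathcal D$ has two. The vectors are as follows.

- For each $i$ and $0\le a\le n$, one vector in $\mathcal A$ tests $z_i\le a$ and $\bar z_i\le n-a$, twice each. One vector in $\mathcal D$ tests $z_i>a$ and $\bar z_i>n-a$.
- For each $i<j$ and each equal or nonadjacent $a,b\in[n]$, one vector in $\mathcal A$ tests $z_i\le a$, $\bar z_i\le n+1-a$, $z_j\le b$ and $\bar z_j\le n+1-b$.
- Using vertices $0$ and $n$, one vector in $\mathcal A$ always has exactly three true tests, and one vector in $\mathcal D$ always has exactly one.

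Every vector has a false test exactly when $z_i+\bar z_i=n+1$ for all $i$ and the $z_i$ form a clique. The exposure is 40 times the number of true tests, plus at most 8 from pairs of units. So $\mathrm{OPT}\le168$ if there is a clique, and $\mathrm{OPT}\ge200$ otherwise. The ratio exceeds $7/6$. □

## 8 Discussion

For one acyclic flow pattern and anchored uncertainty, the outer search left open in [2] costs only a factor $1+\eta$ beyond the inner solver. The exponent of the network size does not grow with the number of sensors. No convexity or other structure is needed in the uncertainty about the attacker.

These results classify the problem, and they do not yet give a practical method. The function $f$ in our proof of Theorem 1 is a tower of exponentials whose height grows with $k$. Even Theorem 3 is doubly exponential in $k$, and we have made no computational study. The main quantitative question is the true growth of $h$ in Theorem 2. We also do not know whether the factor $\Lambda^{k+1}$ can be removed.

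The experiments in [2] use several daily flow patterns. For $p$ acyclic patterns, Theorem 1 can be applied to their disjoint union with budget $pk$. This gives the same guarantee relative to the best $k$-sensor placement, but it may use $pk$ sensors. Whether $k$ sensors suffice in fixed-parameter time remains open.
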